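\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{htbp}{lop}
\floatname{algorithm}{Algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rp}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}

\title{Unbiased Monte Carlo with coupled pCN algorithms:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agapiou, Roberts and Vollmer showed that a hierarchy of coupled preconditioned Crank--Nicolson (pCN) chains gives unbiased estimators, with finite variance and finite expected cost, for measures having a log-Lipschitz density with respect to an infinite-dimensional Gaussian. Their proof builds on the weak Harris theorem and on several earlier analyses of pCN. We give a short self-contained proof, for the same estimator, assumptions and parameter choices. We measure distance by $1-e^{-\kappa\|x-y\|}$. In this metric the inequality $e^u\ge1+u$ gives a single one-step estimate, valid for all pairs of states, which controls both burn-in and discretisation. Bounded and unbounded observables are treated together, and the regularity needed to estimate moments is reduced.
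\end{abstract}

\section{Introduction}

A posterior distribution on a function space is usually explored by running a Markov chain on a finite-dimensional subspace. The output then carries two systematic errors:
\begin{itemize}
\item the chain is stopped before it reaches equilibrium;
\item its equilibrium is only an approximation of the posterior.
\end{itemize}
Agapiou, Roberts and Vollmer \cite{ARV} showed how to remove both errors at finite expected cost. They work through four settings, ending with the pCN algorithm for targets having a density with respect to a Gaussian measure. This last setting is the hardest, because the chain is not uniformly ergodic and coupled copies need not meet. The results for it are Theorems 5.3 and 5.4 of \cite{ARV}, for bounded and unbounded observables respectively. (All numbering refers to the arXiv version of November 2014.)

We prove both results as cases of Theorem \ref{thm:main} below. The proof uses two short lemmas and no convergence theorem for Markov chains.

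\subsection{Overview of existing results}

The estimator is of the randomised type developed by McLeish \cite{McL} and by Rhee and Glynn \cite{GR,RG}. One writes the quantity of interest as $\sum_i\E\Delta_i$, where each $\Delta_i$ can be simulated, draws an independent random integer $N\ge0$, and returns
\begin{equation}\label{eq:Z}
Z=\sum_{i=0}^N\frac{\Delta_i}{\rp(N\ge i)}.
\end{equation}
The difficulty is to show that $\Delta_i$ decays in mean square faster than its cost grows.

In \cite{ARV}, $\Delta_i$ compares two pCN chains of different lengths and dimensions, and is estimated through
\[
d_\tau(x,y)=1\wedge\frac{\|x-y\|}{\tau},\qquad
\tilde d(x,y)=\sqrt{d_\tau(x,y)\big(1+e^{\|x\|}+e^{\|y\|}\big)}.
\]
The metric $d_\tau$ records no progress until the chains are within distance $\tau$. The underlying analysis of pCN, due to Hairer, Stuart and Vollmer \cite{HSV}, therefore has three parts: a drift condition, a contraction estimate for nearby states, and a many-step estimate for distant states in a bounded set. These are combined by the weak Harris theorem \cite{HMS}. For bounded observables, \cite{ARV} also uses results of \cite{DFM,DM}, and then exchanges one dimension for the other a step at a time. Unbounded observables need a second argument, with blocks of steps and an auxiliary path metric, because $\tilde d$ lacks the triangle inequality.

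We know of no later proof of these two theorems. Heng et al.\ \cite{HJLT} remove both biases with a different estimator, which they analyse assuming a compact state space and uniform ergodicity. The recent study of multiproposal pCN in \cite{CGMS} again uses the weak Harris theorem. Kim and Rao \cite{KR} obtain an $L^2$ spectral gap for pCN by other means and under other hypotheses, but a spectral gap does not by itself control the coupling that defines $\Delta_i$.

What we believe to be new is inequality \eqref{eq:key}. It replaces the estimate for nearby states, the many-step estimate and the one-step comparison of dimensions. Its gain can be cancelled exactly against the constant in the drift condition, so no small set is needed. We also compare each simulated chain with a stationary infinite-dimensional one, which yields the variance bound and the value of $\E Z$ together.

The other ideas are borrowed, although we prove everything that we use. The three accept/reject cases, the use of a state-independent lower bound on acceptance, and the Lipschitz bound on the chance of disagreement are from \cite{HSV}. Summing discretisation errors in a non-expanding metric is from \cite{ARV}, where non-expansion of $d_\tau$ is quoted from \cite{DFM}. Concave functions of the distance, including exponential ones, are an established tool for couplings \cite{Eb,EM,HMW}. Geometric means of a distance and a Lyapunov function appear in \cite{HMS,But}; the form with state-dependent coefficients that we use is that of Qin and Hobert \cite[Lemma 3.3]{QH}.

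\subsection{Notation}

The state space is a separable Hilbert space $(\X,\|\cdot\|)$. Observables take values in $\R$, or in any separable Hilbert space, with norm $|\cdot|$, and $\|h\|_2=(\E|h|^2)^{1/2}$. We write $u\lesssim v$ if $u\le Cv$ with $C$ independent of the level $i$, the dimension $j$ and the time $n$, and $u\asymp v$ if $u\lesssim v\lesssim u$. For $t>0$ we put $V_t(x)=e^{t\|x\|}$.

\subsection{Organisation of the paper}

Section \ref{sec:main} describes the estimator, states the theorem and recovers the two results of \cite{ARV}. Section \ref{sec:concl} has concluding remarks. The proof is in section \ref{sec:proofs}, and two standard facts about the target measure are verified in section \ref{sec:app}.

\section{Unbiased estimation using coupled pCN algorithms}\label{sec:main}

\subsection{Setup}

Let $\{e_\ell\}_{\ell\ge1}$ be an orthonormal basis of $\X$. Let $\Pi_j$ be the orthogonal projection onto $\X_j=\operatorname{span}\{e_1,\dots,e_j\}$, and let $\Pi_\infty$ be the identity. The reference measure $\mu_0$ and the target $\mu$ are
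\[
\mu_0=\mathcal L\Big(\sum_{\ell\ge1}\sqrt{\lambda_\ell}\,z_\ell e_\ell\Big),\qquad
\frac{d\mu}{d\mu_0}(x)\propto e^{-g(x)},
\]
where the $z_\ell$ are independent standard normals and $\lambda_\ell=O(\ell^{-2a})$ for some $a>\frac12$. We fix the pCN parameter $\rho\in(0,1)$.

\begin{assumption}\label{ass:g}
The function $g:\X\to\R$ is Lipschitz with constant $L$, and
\[
M:=\sup_{x\in\X}\big(g(\rho x)-g(x)\big)<\infty.
\]
\end{assumption}

This follows from Assumption 5.1 of \cite{ARV}, which asks that $g$ be Lipschitz and that $e^{g(x)-g(z)}>C>0$ whenever $\|x\|\ge R_1$ and $z\in B(\rho x,R_2)$. Indeed, taking $z=\rho x$ for $\|x\|\ge R_1$, and using the Lipschitz bound for the other $x$, gives $M\le\max\{-\log C,LR_1\}$.

Let $\xi\sim\mu_0$ and $U\sim\mathrm U[0,1]$ be independent. One step of the pCN algorithm \cite{BRSV} in dimension $j\in\N\cup\{\infty\}$ is the random map
\[
F_j(x)=F_j(x;\xi,U)=
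\begin{cases}
\hat x&\text{if }U\le e^{g(x)-g(\hat x)},\\
x&\text{otherwise,}
\end{cases}
\qquad \hat x=\rho x+\sqrt{1-\rho^2}\,\Pi_j\xi .
\]
Chains are coupled by giving them the same $(\xi,U)$. Fix non-decreasing integer sequences of run lengths $a_i\ge0$ and dimensions $j_i\ge1$, and a point $x_0\in\X_{j_0}$. Algorithm \ref{alg}, which is Algorithm 5 of \cite{ARV}, generates $\Delta_i$. It uses only the first $j_i$ coordinates of each $\xi_k$.

\begin{algorithm}
\caption{The difference $\Delta_i$}\label{alg}
Independently of $N$ and of the other levels:
\begin{enumerate}
\item take independent copies $(\xi_k,U_k)$ of $(\xi,U)$, for $-a_i<k\le0$;
\item set $\T_{-a_i}=x_0$, and $\T_k=F_{j_i}(\T_{k-1};\xi_k,U_k)$ for $-a_i<k\le0$;
\item if $i\ge1$, set $\B_{-a_{i-1}}=x_0$, and $\B_k=F_{j_{i-1}}(\B_{k-1};\xi_k,U_k)$ for $-a_{i-1}<k\le0$;
\item return $\Delta_i=f(\T_0)-f(\B_0)$ if $i\ge1$, and $\Delta_0=f(\T_0)$ if $i=0$.
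\end{enumerate}
\end{algorithm}

\begin{assumption}\label{ass:cost}
For some $\theta\ge1$, generating $\Delta_i$ takes expected time $t_i\lesssim(1+a_i)j_i^\theta$.
\end{assumption}

\subsection{Main result}

\begin{thm}\label{thm:main}
Let Assumptions \ref{ass:g} and \ref{ass:cost} hold. Suppose that, for some $\gamma\in(0,1]$ and $K>0$,
\begin{equation}\label{eq:f}
|f(x)-f(y)|^2\le K\,(1\wedge\|x-y\|)^\gamma\,e^{K(\|x\|+\|y\|)}\qquad\text{for all }x,y\in\X,
\end{equation}
and that $a>\frac\theta\gamma+\frac12$. Put $q=\frac{2}{\gamma(2a-1)}$, so that $\theta q<1$. Then there is $r\in(0,1)$ such that, for every $m\in\N$ and every $\epsilon\in(0,m(1-\theta q))$, the choices
\[
a_i=mi,\qquad j_i\asymp r^{-qmi},\qquad \rp(N\ge i)\asymp r^{(m-\epsilon)i}
\]
make \eqref{eq:Z} an unbiased estimator of $\E_\mu[f]$ with finite variance and finite expected computing time. One may take any $r\in[r_0^\gamma,1)$, with $r_0$ given by \eqref{eq:r0}.
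\end{thm}

\begin{rem}
The two theorems of \cite{ARV} are the following cases. (Their displayed formula for $Z$ omits the weights in \eqref{eq:Z}; the surrounding text and the proofs use them.)
\begin{enumerate}
\item If $f$ is $s$-H\"older for $d_\tau$ with $s\in[\frac12,1]$, then \eqref{eq:f} holds with $\gamma=1$, since $d_\tau^{2s}\le d_\tau$. We obtain Theorem 5.3, with $a>\theta+\frac12$, $j_i\sim r^{2mi/(1-2a)}$ and $0<\epsilon<m+\frac{2\theta m}{1-2a}$.
\item If $f$ is $\frac12$-H\"older for $\tilde d$, then \eqref{eq:f} holds with $\gamma=\frac12$, since $\tilde d^{\,2}\le3d_\tau e^{\|x\|+\|y\|}$. We obtain Theorem 5.4, with $a>2\theta+\frac12$, $j_i\sim r^{4mi/(1-2a)}$ and $0<\epsilon<m+\frac{4\theta m}{1-2a}$.
\end{enumerate}
\end{rem}

\begin{rem}
The tensor power $f(x)=x^{\otimes k}$ satisfies $|f(x)-f(y)|\le k\|x-y\|(\|x\|+\|y\|)^{k-1}$, and hence \eqref{eq:f} with $\gamma=1$. So all moments of $\mu$ can be estimated when $a>\theta+\frac12$. Remark 5.5 of \cite{ARV} requires $a>2\theta+\frac12$ for this.
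\end{rem}

\section{Conclusion and future directions}\label{sec:concl}

The contraction argument uses three features of pCN: coupled proposals approach each other, the acceptance probability is Lipschitz, and some event of positive probability forces acceptance from every state. It should therefore adapt to other Metropolis--Hastings chains with autoregressive proposals. The rate $r_0$ is explicit but pessimistic, and is not meant as a guide to tuning. We have not treated locally Lipschitz $g$, or asked whether the condition on $a$ is necessary.

\section{Proofs}\label{sec:proofs}

We use two standard facts, proved in section \ref{sec:app}: every $V_t$ is integrable under $\mu_0$ and under $\mu$, and $\mu$ is invariant for $F_\infty$.

\subsection{Main idea}

By Assumption \ref{ass:g}, any proposal satisfies $g(\hat x)-g(x)\le M+L\|\xi\|$. Hence, on the event
\[
A=\big\{U\le e^{-M-L\|\xi\|}\big\},\qquad p:=\rp(A)>0,
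\]
the proposal is accepted from every state and in every dimension. Define
\[
\kappa=\frac{2L+1}{(1-\rho)p}\ge1,\qquad d(x,y)=1-e^{-\kappa\|x-y\|}.
\]
This is a metric, because $u\mapsto1-e^{-\kappa u}$ is increasing, concave and zero at zero.

To see the reason for this choice, consider two chains at distance $D$. If they make different decisions, which has probability at most $2LD$, then $d$ rises by at most $e^{-\kappa D}$, however far apart they land. If $A$ occurs, $d$ falls by at least $\kappa(1-\rho)De^{-\kappa D}$. The bounds on expected loss and expected gain are thus multiples of the \emph{same} function $De^{-\kappa D}$, and one choice of $\kappa$ makes the gain larger at every distance.

The next lemma carries this out, including the discretisation error
\[
\delta_j:=\E\|\xi-\Pi_j\xi\|\le\Big(\sum_{\ell>j}\lambda_\ell\Big)^{1/2}\lesssim j^{\frac12-a},\qquad\delta_\infty=0.
\]

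\begin{lem}\label{lem:step}
For all $x,y\in\X$ and $j\in\N\cup\{\infty\}$,
\begin{equation}\label{eq:key}
\E\,d\big(F_j(x),F_\infty(y)\big)\le d(x,y)-\|x-y\|e^{-\kappa\|x-y\|}+(\kappa+L)\delta_j.
\end{equation}
Moreover, for each $t>0$ there is $b_t>0$, independent of $x$ and $j$, such that
\begin{equation}\label{eq:drift}
\E\,V_t(F_j(x))\le(1-\tfrac p2)V_t(x)+b_t.
\end{equation}
\end{lem}

\begin{proof}
Put $D=\|x-y\|$, $D'=\|F_j(x)-F_\infty(y)\|$ and $\zeta=\|\xi-\Pi_j\xi\|$. The two proposals satisfy $\|\hat x-\hat y\|\le\rho D+\zeta$. Let $S$ be the event that exactly one of them is accepted. Since $u\mapsto1\wedge e^u$ is $1$-Lipschitz,
\[
\rp(S\mid\xi)\le|g(x)-g(y)|+|g(\hat x)-g(\hat y)|\le L(2D+\zeta).
\]
We claim that
\[
e^{\kappa(D-D')}\ge1+\kappa(1-\rho)D\,\ind_A-\kappa\zeta-\ind_S.
\]
If both proposals are accepted, then $D-D'\ge(1-\rho)D-\zeta$, and the claim follows from $e^u\ge1+u$. If both are rejected, then $\ind_A=0$ and the left side is $1$. On $S$ we again have $\ind_A=0$, so the right side is at most $0$.

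Taking expectations and using the definition of $\kappa$,
\[
\E e^{\kappa(D-D')}\ge1+\big(\kappa(1-\rho)p-2L\big)D-(\kappa+L)\delta_j=1+D-(\kappa+L)\delta_j.
\]
Multiplying by $e^{-\kappa D}\le1$ and subtracting from $1$ gives \eqref{eq:key}.

For \eqref{eq:drift}, note that rejection has probability at most $1-p$ and that $\|\hat x\|\le\rho\|x\|+\|\xi\|$. Thus
\[
\E\,V_t(F_j(x))\le(1-p)V_t(x)+V_t(x)^\rho\,\E V_t(\xi).
\]
We may take $b_t=\sup_{v\ge1}\big(v^\rho\,\E V_t(\xi)-\frac p2v\big)$, which is positive, and finite because $\rho<1$.
\end{proof}

\subsection{Coupling with a stationary chain}

Let $X^j_n$ be the chain started at $x_0$ and moved by $F_j$. Let $Y_n$ be the chain moved by $F_\infty$ and started at $Y_0\sim\mu$, so that $Y_n\sim\mu$ for all $n$. All these chains use the same inputs $(\xi_n,U_n)_{n\ge1}$, which are independent of $Y_0$. The chains $X^\infty$ and $Y$ serve only in the analysis. Iterating \eqref{eq:drift} gives $\E V_t(X_n^j)\le V_t(x_0)+2b_t/p$. Therefore, for every $t>0$,
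\begin{equation}\label{eq:mom}
\E e^{t(\|X^j_n\|+\|Y_n\|)}\le\E V_{2t}(X^j_n)+\E_\mu[V_{2t}]\lesssim1.
\end{equation}
Set
\begin{equation}\label{eq:r0}
b=b_{2\kappa},\qquad\eta=\frac1{1+\kappa b},\qquad r_0=1-\frac{\eta p}2\in(0,1).
\end{equation}

\begin{lem}\label{lem:n}
For all $j\in\N$ and $n\ge0$, we have $\E\,d(X^j_n,Y_n)\lesssim r_0^n+n\delta_j$.
\end{lem}

\begin{proof}
Dropping the negative term in \eqref{eq:key} and iterating gives
\[
\E\,d(X^j_n,X^\infty_n)\le(\kappa+L)n\delta_j.
\]
By the triangle inequality, it remains to show that $\E\,d(X_n^\infty,Y_n)\lesssim r_0^n$. Define
\[
W(x,y)=\tfrac12\big(V_{2\kappa}(x)+V_{2\kappa}(y)\big),\qquad\Phi=d^{1-\eta}W^\eta .
\]
Fix $x\ne y$, and let a prime denote evaluation at $(F_\infty(x),F_\infty(y))$ instead of $(x,y)$. We have $d\le\kappa\|x-y\|$ and $W\ge e^{\kappa(\|x\|+\|y\|)}\ge e^{\kappa\|x-y\|}$. So Lemma \ref{lem:step} with $j=\infty$ gives
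\[
\frac{\E d'}{d}\le1-\frac1{\kappa W},\qquad\frac{\E W'}{W}\le1-\frac p2+\frac bW.
\]
By the weighted arithmetic--geometric mean inequality, $\Phi'/\Phi\le(1-\eta)d'/d+\eta W'/W$. Hence
\[
\frac{\E\Phi'}{\Phi}\le(1-\eta)\Big(1-\frac1{\kappa W}\Big)+\eta\Big(1-\frac p2+\frac bW\Big)=r_0,
\]
where the terms in $1/W$ cancel because $(1-\eta)/\kappa=\eta b$. Thus $\E\Phi'\le r_0\Phi$. This also holds for $x=y$, when both sides vanish. Finally, $d\le1\le W$ implies $d\le\Phi\le W$, so
\[
\E\,d(X_n^\infty,Y_n)\le\E\,\Phi(X_n^\infty,Y_n)\le r_0^n\,\E W(x_0,Y_0)\lesssim r_0^n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $r\in[r_0^\gamma,1)$, and write $X^{(i)}=X^{j_i}_{a_i}$ and $Y^{(i)}=Y_{a_i}$. The stated choices give $r_0^{a_i}\le r^{mi/\gamma}$ and $\delta_{j_i}\lesssim r^{mi/\gamma}$. By Lemma \ref{lem:n},
\[
\E\,d(X^{(i)},Y^{(i)})\lesssim(1+i)\,r^{mi/\gamma}.
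\]
Let $s=\gamma(1-\frac{\epsilon}{2m})$, so that $0<s<\gamma\le1$. Since $\kappa\ge1$, we have $1\wedge\|x-y\|\le2d(x,y)$, and so $(1\wedge\|x-y\|)^\gamma\le(2d(x,y))^s$. Insert this in \eqref{eq:f}, apply H\"older's inequality with exponents $1/s$ and $1/(1-s)$, and use \eqref{eq:mom} with $t=K/(1-s)$. This gives
\begin{equation}\label{eq:sigma}
\sigma_i^2:=\big\|f(X^{(i)})-f(Y^{(i)})\big\|_2^2\lesssim\big(\E\,d(X^{(i)},Y^{(i)})\big)^s\lesssim(1+i)\,r^{(m-\epsilon/2)i}.
\end{equation}

\emph{Variance.} For $i\ge1$, add to Algorithm \ref{alg} a third chain $\mathcal Y$. It starts at time $-a_i$ from an independent draw from $\mu$, and is moved by $F_\infty$ with the same inputs as the other two. At time $-a_{i-1}$ it has law $\mu$ and is independent of the later inputs. Hence $(\T_0,\mathcal Y_0)$ has the law of $(X^{(i)},Y^{(i)})$, and $(\B_0,\mathcal Y_0)$ has the law of $(X^{(i-1)},Y^{(i-1)})$. It follows that $\|\Delta_i\|_2\le\sigma_i+\sigma_{i-1}$. Also $\Delta_0=f(x_0)$. By the independence of $N$ and \eqref{eq:sigma},
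\[
\sum_{i\ge0}\Big\|\frac{\ind_{\{N\ge i\}}\Delta_i}{\rp(N\ge i)}\Big\|_2
=\sum_{i\ge0}\frac{\|\Delta_i\|_2}{\sqrt{\rp(N\ge i)}}
\lesssim\sum_{i\ge0}\sqrt{1+i}\;r^{\epsilon i/4}<\infty.
\]
So the series defining $Z$ converges absolutely in $L^2$, and $Z$ has finite variance.

\emph{Mean.} We may therefore take expectations term by term. The resulting sum telescopes:
\[
\E Z=\sum_{i\ge0}\E\Delta_i=\lim_{i\to\infty}\E f(X^{(i)})=\E_\mu[f].
\]
For the last equality, $f$ is $\mu$-integrable by \eqref{eq:f} with $y=0$, and $|\E f(X^{(i)})-\E_\mu[f]|\le\sigma_i\to0$.

\emph{Cost.} By Assumption \ref{ass:cost}, the expected computing time is
\[
\sum_{i\ge0}t_i\,\rp(N\ge i)\lesssim\sum_{i\ge0}(1+i)\,r^{(m(1-\theta q)-\epsilon)i},
\]
which is finite because $\epsilon<m(1-\theta q)$.\qed

\section{Appendix}\label{sec:app}

\subsection{Exponential moments}

Since $\sum_\ell\lambda_\ell<\infty$, we have $\E e^{u\|\xi\|^2}=\prod_\ell(1-2u\lambda_\ell)^{-1/2}<\infty$ for small $u>0$. As $t\|x\|\le u\|x\|^2+t^2/(4u)$, every $V_t$ is $\mu_0$-integrable. The bound $0<e^{-g(x)}\le e^{-g(0)+L\|x\|}$ then shows that $\mu$ is well defined and that every $V_t$ is $\mu$-integrable.

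\subsection{Invariance of the target}

This is the usual detailed balance argument. Let $X\sim\mu_0$ be independent of $\xi$, and put $\hat X=\rho X+\sqrt{1-\rho^2}\,\xi$. The centred Gaussian pairs $(X,\hat X)$ and $(\hat X,X)$ have the same covariance, and hence the same law. For bounded measurable $\varphi:\X\to\R$,
\[
\int\big(\E\varphi(F_\infty(x))-\varphi(x)\big)e^{-g(x)}\mu_0(dx)
=\E\Big[\big(e^{-g(X)}\wedge e^{-g(\hat X)}\big)\big(\varphi(\hat X)-\varphi(X)\big)\Big].
\]
The right side changes sign when $X$ and $\hat X$ are exchanged, so it is zero. Thus $\mu$ is invariant for $F_\infty$.

\end{document}
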